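# Encoding Lipschitz Operators: Exact Asymptotics under Product Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of bits $B$ needed to encode real-valued Lipschitz operators on a Hilbert space, when the error is averaged over an input with independent coordinates of size $j^{-\alpha}$. Lanthaler showed that accuracy $\epsilon$ requires $\log B\gtrsim\epsilon^{-1/(\alpha+1)}$. For an arbitrary common coordinate density of finite variance, we prove that in $L^2$ the quantity $\epsilon^{2/(2\alpha+1)}\log B$ has a limit in $(0,\infty]$. The limit is given by a one-dimensional variational problem for the von Neumann entropy. Among densities with a given upper bound, the uniform one minimizes it, which gives Lanthaler's theorem its optimal exponent and, in $L^2$, its optimal constant. In $L^p$ we determine the error up to factors depending only on $p$. The limit is finite for every unimodal density, while densities with an interior zero can produce other exponents.

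## 1. Introduction

Operator learning approximates maps between function spaces by parametrized models called neural operators. A basic question is how large such a model must be in order to reach a given accuracy on a given class of operators.

For Lipschitz operators, counting real parameters does not settle this question, because sufficiently expressive activations achieve algebraic parameter counts [14]. Lanthaler [9] therefore counted the bits needed to store the parameters, which leads to the metric entropy of the class. We consider his setting of approximation in expectation, with independent input coordinates of size $j^{-\alpha}$. Two results are the starting point.

(i) If the rescaled coordinates have uniformly bounded densities, the worst-case $L^p$ error of any $B$-bit architecture is at least of order $(\log B)^{-(\alpha+1)}$ [9, Theorem 2.11].

(ii) Liu [10] recently showed that the minimax $L^2$ error for learning scalar Lipschitz operators from $m$ random samples has order $(\log m)^{-(\alpha+1/2)}$, as part of a result for all output dimensions. The lower bound assumes bounded densities. The upper bound assumes that the coordinates are Lipschitz images of a Gaussian. These arguments can be adapted to bits, so we regard the order in $L^2$ as known for such laws.

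Earlier, Adcock, Griebel and Maier [1] computed widths of Gaussian Sobolev balls containing the Lipschitz class, and Adcock, Maier and Parhi [2] bounded the minimax risk under product measures. Bizeul and Klartag [6] estimated the entropy of Lipschitz functions under isotropic log-concave measures on $\mathbb R^d$.

These works do not give a leading constant for the Lipschitz class, and they do not decide for which coordinate laws the rate $(\log B)^{-(\alpha+1/2)}$ holds. We answer both questions for identically distributed coordinates with a density.

**Main contributions.**

- For every density $\rho$ of finite variance, we identify the limit $K_\alpha(\rho)\in(0,\infty]$ of $(\log B)^{\alpha+1/2}$ times the optimal $L^2$ error. No smoothness, log-concavity or functional inequality is assumed.
- The same number governs every $L^p$, $1\le p<\infty$, up to factors depending only on $p$. For bounded densities with $K_\alpha(\rho)<\infty$, the $L^p$ constant is of order $p$.
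- Under the hypotheses of [9], which allow different densities in different coordinates, we find the best possible asymptotic lower bound in $L^2$.
- We show that $K_\alpha(\rho)$ is finite for all unimodal densities, including heavy-tailed ones. In contrast, every exponent in $(\alpha,\alpha+\frac12)$ occurs for some bounded density with bounded support.

The main new argument is the upper bound, which reduces the problem to one dimension by subadditivity of the von Neumann entropy. The lower bound uses Gaussian combinations of tensor features, modified to be Lipschitz. Liu [10, Section 5] does this with the features $(\cos t,\sin t)$. To reach the exact constant, we optimize over all features and make each step asymptotically lossless.

**Overview.** Section 2 states the results. Sections 3 and 4 prove the lower and upper bounds, and Section 5 concludes. Appendix A collects standard facts about entropy, and Appendix B treats specific densities.

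## 2. Main Results

This section states the theorems and reduces them to the propositions of later sections. Logarithms are natural, and $C,c$ denote positive constants that may change from line to line.

### 2.1. Approximation in expectation

We identify the input Hilbert space $\mathcal X$ with $\ell^2$ and fix $\alpha>1/2$. The model class $\mathrm{Lip}_1$ consists of all $1$-Lipschitz maps $\mathcal G:\mathcal X\to[-1,1]$. The following is assumed throughout.

**Assumption 2.1.** The measure $\mu$ is the law of $u=(\sigma_jZ_j)_{j\ge1}$. The sequence $\sigma_1\ge\sigma_2\ge\dots>0$ is square summable. The $Z_j$ are independent, have densities $\rho_j$, and satisfy $\sup_j\mathbb EZ_j^2<\infty$.

In the notation of [9], $\sigma_j=\sqrt{\lambda_j}$. For $1\le p<\infty$, the optimal error with $B$ bits is

$$
\epsilon_p(B)=\inf_{\Sigma\subset L^p(\mu),\ |\Sigma|\le2^B}\ \sup_{\mathcal G\in\mathrm{Lip}_1}\ \min_{h\in\Sigma}\|\mathcal G-h\|_{L^p(\mu)}.
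$$

A quantized architecture $\Phi:\mathcal X\times\Theta\to\mathbb R$ with $|\Theta|\le2^B$ has worst-case error at least $\epsilon_p(B)$. Conversely, any nested family of architectures that is dense in $L^p(\mu)$ comes arbitrarily close to this value, by restricting a large member to $2^B$ suitable parameter vectors. Only the stored bits are counted, not the size of that member. We write

$$
\underline K_p=\liminf_{B\to\infty}(\log B)^{\alpha+1/2}\epsilon_p(B),\qquad
\overline K_p=\limsup_{B\to\infty}(\log B)^{\alpha+1/2}\epsilon_p(B).
$$

### 2.2. The free energy of a density

For a positive trace-class operator $\Gamma$ with eigenvalues $c_1\ge c_2\ge\cdots$, let

$$
S(\Gamma)=\sum_ic_i\log\frac{\operatorname{tr}\Gamma}{c_i}.
$$

This is the von Neumann entropy, extended homogeneously from trace one.

Fix a probability density $\rho$ on $\mathbb R$, and write $\rho$ also for the corresponding measure. A *curve* is a bounded Lipschitz map $\phi$ from $\mathbb R$ to a real separable Hilbert space. For measurable $A\subset\mathbb R$, put

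$$
\Gamma(\phi;A)=\int_A\phi\phi^*\,d\rho,\qquad S(\phi;A)=S(\Gamma(\phi;A)),\qquad \mathcal E(\phi)=\int|\phi'|^2\,d\rho .
$$

We omit $A$ when $A=\mathbb R$. A *unit curve* is a curve with values in the unit sphere of some $\mathbb R^k$.

**Definition 2.2.** For $\tau>0$, let

$$
F(\tau)=\sup\{S(\Psi)-\tau\mathcal E(\Psi):\Psi\text{ a unit curve}\}.
$$

Define

$$
I=\int_0^\infty F(s^{2\alpha})\,ds,\qquad
K_\alpha(\rho)=(2\alpha+1)^{\alpha+1/2}\Big(\frac I{2\alpha}\Big)^{\alpha}.
$$

The function $F$ is nonnegative and nonincreasing. The curve $(\cos z,\sin z)$ shows that $F>0$ near zero, so $K_\alpha(\rho)\in(0,\infty]$. Translating $\rho$ leaves $K_\alpha$ unchanged, and dilating $\rho$ by $a>0$ multiplies $K_\alpha$ by $a$. The form of $K_\alpha$ comes from the identity

$$
\min_{W>0}\frac{(J+W)^{\alpha+1/2}}{W^{1/2}}=(2\alpha+1)^{\alpha+1/2}\Big(\frac J{2\alpha}\Big)^\alpha,\qquad J>0, \tag{2.1}
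$$

where the minimum is attained at $W=J/(2\alpha)$.

The problem defining $F$ is a version of the minimization of quantum free energy at prescribed local density [8, 11]. The entropy $S(\Psi)$ of a feature map is studied in [5]. We use no results from these papers.

### 2.3. Exact asymptotics

Let $\gamma_p$ be the $L^p$ norm of a standard normal variable.

**Theorem 2.3.** Suppose that $\rho_j=\rho$ for all $j$ and that $j^\alpha\sigma_j\to1$. Then

$$
\lim_{B\to\infty}(\log B)^{\alpha+1/2}\,\epsilon_2(B)=K_\alpha(\rho).
$$

More generally, for $1\le p<\infty$,

$$
\gamma_pK_\alpha(\rho)\le\underline K_p\le\overline K_p\le C_pK_\alpha(\rho),
$$

where $C_p=1$ for $p\le2$ and $C_p=11p$ for $p>2$.

*Proof.* Combine Propositions 3.1 and 4.1, and note that $\gamma_2=C_2=1$. ∎

Thus, for each $p$, the error is $O((\log B)^{-(\alpha+1/2)})$ if and only if $I<\infty$. In that case, the least number of bits $B(\epsilon)$ giving $L^2$ accuracy $\epsilon$ satisfies

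$$
\log B(\epsilon)\sim\big(K_\alpha(\rho)/\epsilon\big)^{2/(2\alpha+1)}.
$$

### 2.4. The optimal lower bound for bounded densities

We now allow the densities to differ, as in [9].

**Theorem 2.4.** Suppose that $\|\rho_j\|_\infty\le L$ for all $j$.

(a) Let $K_\alpha^*=K_\alpha(1_{[0,1]})$. If $\liminf_j j^\alpha\sigma_j\ge1$, then

$$
\underline K_p\ge\frac{\gamma_pK^*_\alpha}{L},\qquad\text{and}\qquad
\frac{(\alpha+\frac12)^{\alpha+1/2}}{\sqrt{2\pi}}\le K_\alpha^*<\infty .
$$

For $p=2$, the bound on $\underline K_p$ is attained when $j^\alpha\sigma_j\to1$ and the $Z_j$ are uniform on an interval of length $1/L$.

(b) For any sequence $(\sigma_j)$ as in Assumption 2.1, and all $B\ge1$ and $1\le p<\infty$,

$$
\epsilon_p(B)\ge10^{-3}\min\Big\{1,\frac{p\,\sigma_d}{L\sqrt d}\Big\},\qquad d=\lceil\log B+2p+4\rceil .
$$

*Proof.* Part (b) is proved in Section 3.2. For (a), we use the distribution functions $H_j$ of the $Z_j$, as in [9, Lemma 3.7]. The map

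$$
T(u)=\big(\sigma_jL^{-1}H_j(u_j/\sigma_j)\big)_j
$$

is $1$-Lipschitz. It sends $\mu$ to the measure $\mu'$ whose $Z_j$ are uniform on $[0,1/L]$. If $h$ approximates $\mathcal G\circ T$ in $L^p(\mu)$, then $\mathbb E[h\mid T]$ approximates $\mathcal G$ at least as well in $L^p(\mu')$. Proposition 3.1, applied to $\mu'$, gives the bound on $\underline K_p$. Attainment follows from Theorem 2.3, and finiteness from Proposition 2.5 below.

To bound $K_\alpha^*$ from below, take the unit curve with components $\sqrt{q_0}$ and $\sqrt{2q_k}\cos2\pi kz$, $\sqrt{2q_k}\sin2\pi kz$ for $1\le k\le l$, where $q_k\propto e^{-4\pi^2k^2\tau}$. Letting $l\to\infty$ and using Poisson summation gives

$$
F(\tau)\ge\log\sum_{k\in\mathbb Z}e^{-4\pi^2k^2\tau}\ge-\tfrac12\log(4\pi\tau).
$$

Since also $F\ge0$, we get $I\ge\alpha(4\pi)^{-1/(2\alpha)}$, which is the stated bound. ∎

The normalization $\mathbb EZ_j^2=1$ of [9] does not affect optimality. It forces $12L^2\ge1$, so the extremal interval can be translated to satisfy it. Using (a) in place of [9, Proposition 3.6] also improves the exponent in the result on generic operators [9, Proposition 2.14] from $\alpha+1$ to $\alpha+\frac12$.

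When $j^\alpha\sigma_j\to1$, part (b) gives $\underline K_p\ge10^{-3}p/L$. The linear growth of $C_p$ in Theorem 2.3 is therefore necessary, even for Gaussian or bounded coordinates.

### 2.5. Dependence on the density

Let $U$ be the interior of the convex hull of the support of $\rho$. The next two propositions are proved in Appendix B.

**Proposition 2.5.** Let $\rho$ have finite variance.

(a) If $\rho$ is within constant factors of a unimodal density, or if $1/\rho$ is Lebesgue integrable on $U$, then $K_\alpha(\rho)<\infty$.

(b) If $1/\rho$ is not locally integrable on $U$, then $K_\alpha(\rho)=\infty$.

Part (a) covers, for example, all log-concave and log-normal laws, and Student laws of finite variance. In case (b), the exponent itself can change.

**Proposition 2.6.** Let $\beta>1$, let $\rho_j(z)=\frac{\beta+1}2|z|^\beta$ on $[-1,1]$ for all $j$, and let $j^\alpha\sigma_j\to1$. For $1\le p\le2$,

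$$
\epsilon_p(B)\asymp(\log B)^{-\alpha-1/(\beta+1)}\qquad(B\to\infty).
$$

So the covariance spectrum does not determine the exponent, even under the hypotheses of [9].

## 3. Lower bounds on the metric entropy

### 3.1. Gaussian fields built from unit curves

**Proposition 3.1.** If $\rho_j=\rho$ for all $j$ and $\liminf_j j^\alpha\sigma_j\ge1$, then $\underline K_p\ge\gamma_pK_\alpha(\rho)$.

The proof uses Gaussian concentration and the Sudakov–Fernique inequality (see [15]), together with the following lemma.

**Lemma 3.2.** Let $\Psi_1,\dots,\Psi_D$ be smooth unit curves with $|\Psi_j'|^2\le C_0$ and $|\Psi_j''|\le C_0$. Let

$$
\Psi(z)=\Psi_1(z_1)\otimes\dots\otimes\Psi_D(z_D),\qquad g(z)=\langle\xi,\Psi(z)\rangle,
$$

where $\xi$ is a standard Gaussian vector. For each $z$, the derivatives $\partial_jg(z)$ are independent centered Gaussians with variances $|\Psi_j'(z_j)|^2$. Moreover, for $r>0$,

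$$
\mathbb E\sup_{|y-z|\le r}|\nabla g(y)-\nabla g(z)|\le9C_0r\sqrt D .
$$

*Proof.* Since $\Psi_j\perp\Psi_j'$, the vectors $\partial_j\Psi(z)$ are orthogonal. This proves the first claim. For the same reason, the vectors $\partial_i\partial_j\Psi(z)$ with $i<j$ are orthogonal. Hence

$$
|\nabla^2\Psi[v,w]|\le C_0\sum_j|v_jw_j|+C_0\Big(\sum_{i<j}(v_iw_j+v_jw_i)^2\Big)^{1/2}\le3C_0|v||w|.
$$

The Gaussian process $\langle v,\nabla g(y)-\nabla g(z)\rangle$, indexed by $|y-z|\le r$ and $|v|\le1$, thus has $L^2$ increments at most $3C_0(|y-y'|+r|v-v'|)$. Apply the Sudakov–Fernique inequality with the comparison process $3\sqrt2C_0(\langle\zeta,y-z\rangle+r\langle\zeta',v\rangle)$, where $\zeta,\zeta'$ are independent standard Gaussian vectors in $\mathbb R^D$. ∎

*Proof of Proposition 3.1.* Fix $0<J<I$.

**Step 1: Choice of curves.** Since $F$ is nonincreasing, there are $\eta>0$ and $l\in\mathbb N$ with $\eta\sum_{i=1}^lF((i\eta)^{2\alpha})>J$. Choose unit curves $\Psi^{(1)},\dots,\Psi^{(l)}$ such that

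$$
S_0=\eta\sum_iS(\Psi^{(i)}),\qquad W_0=\eta\sum_i(i\eta)^{2\alpha}\mathcal E(\Psi^{(i)})
$$

satisfy $S_0-W_0>J$. We may take the curves smooth, with bounded first and second derivatives. Indeed, mollifying and renormalizing gives curves that converge uniformly, with derivatives that converge boundedly almost everywhere. Fix $W>W_0$ with $J+W<S_0$.

For large $d$, put $D=\lfloor l\eta d\rfloor$ and $\Psi_j=\Psi^{(i)}$ for $(i-1)\eta d<j\le i\eta d$. Then

$$
\sum_{j\le D}S(\Psi_j)=(S_0+o(1))d,\qquad
\sum_{j\le D}\sigma_j^{-2}\mathcal E(\Psi_j)\le(W_0+o(1))d^{2\alpha+1}. \tag{3.1}
$$

With $\Psi$ and $\xi$ as in Lemma 3.2, define

$$
g_\xi(u)=\langle\xi,\Psi(u_1/\sigma_1,\dots,u_D/\sigma_D)\rangle,\qquad\Lambda=(Wd^{2\alpha+1})^{1/2}.
$$

For each $u$, the variable $g_\xi(u)$ is standard normal.

**Step 2: Lipschitz modification.** Fix $M>0$, and let

$$
E_\xi=\Big\{u:\sup_{|v-u|\le2M/\Lambda}|\nabla g_\xi(v)|>\Lambda\Big\}.
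$$

We claim that $\mathbb E\mu(E_\xi)\to0$. Let $u\sim\mu$ be independent of $\xi$. By Lemma 3.2, $|\nabla g_\xi(u)|^2$ has the law of

$$
\sum_{j\le D}\sigma_j^{-2}|\Psi_j'(Z_j)|^2\zeta_j^2,
$$

where the $\zeta_j$ are standard normal and all $\zeta_j,Z_j$ are independent. By (3.1), the mean is at most $(W_0/W+o(1))\Lambda^2$. The variance is $O(d^{4\alpha+1})=o(\Lambda^4)$.

Next, apply Lemma 3.2 with $r=2M/(\Lambda\sigma_D)=O(d^{-1/2})$. It gives

$$
\mathbb E\sup_{|v-u|\le2M/\Lambda}|\nabla g_\xi(v)-\nabla g_\xi(u)|=O(\sigma_D^{-1})=o(\Lambda).
$$

Since $W_0<W$, the claim follows from Chebyshev's and Markov's inequalities.

On $\{|g_\xi|\le M\}\setminus E_\xi$, the function $g_\xi$ is $\Lambda$-Lipschitz. For two points within distance $2M/\Lambda$ this follows from the gradient bound, and for other pairs from $|g_\xi|\le M$. McShane extension and truncation give a $\Lambda$-Lipschitz function $f_\xi:\mathcal X\to[-M,M]$ that agrees with $g_\xi$ on this set. For large $d$, we have $f_\xi/\Lambda\in\mathrm{Lip}_1$.

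**Step 3: A typical subspace.** We use Schumacher's construction [13]. Let $\Gamma=\bigotimes_j\Gamma(\Psi_j)$, so that $\|g_\xi\|_2^2=\langle\xi,\Gamma\xi\rangle$. Draw an eigenvalue of $\Gamma$ with probability equal to its size. Its negative logarithm is a sum of independent variables, with total mean $(S_0+o(1))d$ and variance $O(d)$.

Let $P$ be the spectral projection onto the eigenvalues at most $e^{-(J+W)d}$. Since $J+W<S_0$,

$$
\mathbb E\|g_\xi-g_{P\xi}\|_2^2=\operatorname{tr}(\Gamma-P\Gamma)\to0,\qquad
\|g_{P\xi}\|_2\le e^{-(J+W)d/2}|\xi|. \tag{3.2}
$$

**Step 4: Testing a codebook.** Put $B_d=\lfloor e^{(J+W)d}/d\rfloor$. Suppose that at most $2^{B_d}$ functions approximate $\mathrm{Lip}_1$ to accuracy $\epsilon$ in $L^p(\mu)$. Multiply them by $\Lambda$, truncate them to $[-M,M]$, and call the resulting set $\Sigma$. Every $f_\xi$ is within $\Lambda\epsilon$ of $\Sigma$.

Let $\psi\ne0$ be odd, Lipschitz and supported in $[-M,M]$, and let $p'$ be the exponent conjugate to $p$. Apply Hölder's inequality to $\int(f_\xi-h)\psi(g_\xi)\,d\mu$, and use Step 2. This gives

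$$
\int g_\xi\psi(g_\xi)\,d\mu\le2M\|\psi\|_\infty\mu(E_\xi)+\Lambda\epsilon\|\psi(g_\xi)\|_{p'}+\max_{h\in\Sigma}\int h\,\psi(g_\xi)\,d\mu. \tag{3.3}
$$

By (3.2), replacing $g_\xi$ by $g_{P\xi}$ changes the expectation of the last term by $o(1)$. Each function $\xi\mapsto\int h\,\psi(g_{P\xi})\,d\mu$ is odd, hence centered, and has Lipschitz constant at most $M\operatorname{Lip}(\psi)e^{-(J+W)d/2}$. By Gaussian concentration, the expected maximum of these functions is

$$
O\big(\sqrt{B_d}\,e^{-(J+W)d/2}\big)=o(1).
$$

These estimates are uniform in $\Sigma$. Take expectations in (3.3) and use Jensen's inequality. For a standard normal $\zeta$, we obtain

$$
\liminf_{d\to\infty}\Lambda\,\epsilon_p(B_d)\ge\frac{\mathbb E[\zeta\psi(\zeta)]}{\|\psi(\zeta)\|_{p'}}.
$$

The left side does not depend on $M$ or $\psi$, and the supremum of the right side over these choices is $\gamma_p$. Since $\log B_d\sim(J+W)d$ and $\epsilon_p$ is nonincreasing,

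$$
\underline K_p\ge\gamma_p(J+W)^{\alpha+1/2}W^{-1/2}.
$$

Apply (2.1) and let $J\uparrow I$. ∎

### 3.2. Separated sets

**Lemma 3.3.** Let $A_1,\dots,A_n\subset\mathcal X$ be measurable sets at mutual distance at least $2a$, where $0<a\le1$. Suppose that $\mu(A_i)\le1/n$ for all $i$, and put $m=\sum_i\mu(A_i)$. If $B\le mn/8$, then $\epsilon_p(B)\ge am^{1/p}/2$.

*Proof.* For each $s\in\{\pm1\}^n$, there is $f_s\in\mathrm{Lip}_1$ with $|f_s|\le a$ and $f_s=as_i$ on $A_i$. Let $|\Sigma|\le2^B$. After truncation, we may assume that $|h|\le a$ for all $h\in\Sigma$. For uniformly random $s$, the maximal inequality for Rademacher sums gives

$$
\mathbb E\max_{h\in\Sigma}\sum_is_i\int_{A_i}h\,d\mu\le a\sqrt{2Bm/n}\le am/2 .
$$

So some $s$ satisfies $\int_{\bigcup A_i}|f_s-h|\,d\mu\ge am/2$ for all $h\in\Sigma$. Now apply Hölder's inequality. ∎

We obtain such sets from random balls, a device familiar from random partitions [7] and used on the torus in [10, Appendix C]. The dependence on $p$ comes from allowing the total mass to be exponentially small in $p$.

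*Proof of Theorem 2.4(b).* Let $n=\lceil8Be^{2p+1}\rceil$, so that $\log n\le d$ and $p\le d/2$. On the flat torus $\mathbb R^d/\mathbb Z^d$, choose $r$ such that balls of radius $r$ have volume $1/n$. Then

$$
e^{-d}\le1/n\le(2\pi e/d)^{d/2}r^d,
$$

so $r\ge\sqrt d/12$. A ball about the origin is the intersection of a Euclidean ball with $[-\frac12,\frac12]^d$. By scaling, balls of radius $(1-p/d)r$ have volume at least $(1-p/d)^d/n\ge e^{-2p}/n$.

Take independent uniform points $x_1,\dots,x_n$. Let $A_i$ consist of the points within $(1-p/d)r$ of $x_i$ and farther than $r$ from every other $x_k$. The expected total volume is at least $e^{-2p}(1-1/n)^{n-1}\ge e^{-2p-1}$. Fix a configuration with at least this volume. The sets $A_i$ have mutual distance at least $pr/d$.

Pull these sets back by $u\mapsto(H_j(u_j/\sigma_j))_{j\le d}$. This map is $L/\sigma_d$-Lipschitz and sends $\mu$ to the uniform measure. Lemma 3.3 applies with

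$$
a=\min\{1,\ p\sigma_d/(24L\sqrt d)\},\qquad m^{1/p}\ge e^{-3}.
$$

The claim follows because $48e^3<1000$. ∎

## 4. Upper bounds on the metric entropy

**Proposition 4.1.** Under the hypotheses of Theorem 2.3, $\overline K_p\le C_pK_\alpha(\rho)$.

If a class of functions is hard to approximate, we extract from it a large orthonormal system of small energy. Its one-dimensional marginals are curves, and most of them have norm close to one. We first show that such curves do no better than unit curves.

### 4.1. Stability of the free energy

**Lemma 4.2.** If $1/\rho$ is not locally integrable on $U$, then $\inf_\tau F(\tau)>0$.

*Proof.* Let $Q\subset U$ be a compact interval with $\int_Q\rho^{-1}dz=\infty$. Let $\theta$ equal $0$ to the left of $Q$ and $\pi/2$ to the right, with $\theta'$ proportional to $(\rho+\delta)^{-1}$ on $Q$. The unit curve $\Psi=(\cos\theta,\sin\theta)$ satisfies

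$$
\mathcal E(\Psi)\le\frac{\pi^2/4}{\int_Q(\rho+\delta)^{-1}dz}\to0\qquad(\delta\downarrow0).
$$

Both sides of $Q$ have positive mass, so $\Gamma(\Psi)\ge c\,\mathrm{Id}$ uniformly in $\delta$. By (A1), $S(\Psi)\ge2c\log2$. ∎

**Lemma 4.3.** Suppose that $F$ is finite on $(0,\infty)$. If $\Psi_n$ are unit curves with $\mathcal E(\Psi_n)\le E_0$, and if $\rho(A_n)\to0$, then $S(\Psi_n;A_n)\to0$.

*Proof.* Otherwise, $S(\Psi_n;A_n)\ge2c>0$ along a subsequence. For fixed $n$, this entropy changes arbitrarily little when a set of sufficiently small mass is removed from $A_n$. After passing to a sparser subsequence and relabelling, the disjoint sets $A_n'=A_n\setminus\bigcup_{k>n}A_k$ therefore satisfy $S(\Psi_n;A_n')\ge c$.

Consider the unit curve $\Psi(z)=\Psi_1(z)\otimes\dots\otimes\Psi_l(z)$. The terms of its derivative are orthogonal, so $\mathcal E(\Psi)\le lE_0$. By (A1) and (A3),

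$$
S(\Psi)\ge\sum_{n\le l}S(\Psi;A_n')\ge\sum_{n\le l}S(\Psi_n;A_n')\ge lc.
$$

Letting $l\to\infty$ gives $F(\tau)=\infty$ whenever $\tau E_0<c$, a contradiction. ∎

For $v\in\mathbb R^k$, let $N(v)\in\mathbb R^{k+1}$ be the unit vector in the direction of $(v,(\frac12-|v|)_+)$. The latter vector is $\sqrt2$-Lipschitz in $v$ and has norm at least $1/(2\sqrt2)$, so $N$ is $4$-Lipschitz. Also, $N(v)=(v/|v|,0)$ when $|v|\ge\frac12$.

For a finite-dimensional curve $\phi$, the unit curve $N\phi=N\circ\phi$ thus satisfies

$$
S(N\phi)-\tau\mathcal E(\phi)\le F(\tau/16). \tag{4.1}
$$

The factor $16$ disappears when $\Delta(\phi):=\int(|\phi|-1)^2\,d\rho$ tends to zero.

**Lemma 4.4.** Suppose that $I<\infty$. If $\tau_n\to\tau>0$ and $\phi_n$ are finite-dimensional curves with $\Delta(\phi_n)\to0$, then

$$
\limsup_n\,[S(N\phi_n)-\tau_n\mathcal E(\phi_n)]\le F(\tau).
$$

*Proof.* Since $I<\infty$, the function $F$ is finite and tends to zero at infinity. By (4.1),

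$$
S(N\phi_n)\le F(\tau/32)+\tfrac\tau2\mathcal E(\phi_n).
$$

Subsequences with $\mathcal E(\phi_n)\to\infty$ therefore do not affect the claim, and we may assume that $\mathcal E(\phi_n)$ is bounded.

By Lemma 4.2, $1/\rho$ is locally integrable on $U$. The estimate

$$
|\phi_n(y)-\phi_n(x)|^2\le\mathcal E(\phi_n)\int_x^y\rho^{-1}dz\qquad(x<y)
$$

shows that the functions $|\phi_n|$ are equicontinuous on compact subintervals of $U$. They converge to $1$ in $L^2(\rho)$, and $\rho>0$ almost everywhere on $U$, so they converge locally uniformly on $U$. A diagonal argument gives compact intervals $Q_n$ with $\rho(Q_n^c)\to0$ and $\inf_{Q_n}|\phi_n|\to1$.

Let $\Psi_n$ equal $N\phi_n$ on $Q_n$, extended continuously by constants on both sides. For large $n$,

$$
\mathcal E(\Psi_n)\le\frac{\mathcal E(\phi_n)}{\inf_{Q_n}|\phi_n|^2}=\mathcal E(\phi_n)+o(1).
$$

By (A2), Lemma 4.3 and (A1),

$$
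S(N\phi_n)\le S(N\phi_n;Q_n)+o(1)\le S(\Psi_n)+o(1).
$$

The claim now follows from $S(\Psi_n)\le F(\tau)+\tau\mathcal E(\Psi_n)$. ∎

### 4.2. Bounded functions of small energy

Assume the hypotheses of Theorem 2.3 and $I<\infty$. Fix $J>I$, $W>0$ and $b\in\mathbb N$. For $d\in\mathbb N$, put

$$
D=d^b,\qquad r_d=(Wd^{2\alpha+1})^{-1/2}.
$$

Let $\mathcal W_d$ be the set of functions $f$ of $u_1,\dots,u_D$ such that

$$
\sup|f|\le D,\qquad\operatorname{Lip}(f)\le D,\qquad\|\nabla f\|_{L^2(\mu)}\le1 .
$$

**Proposition 4.5.** For large $d$, the set $\mathcal W_d$ can be covered by $2^B$ balls of radius $r_d$ in $L^2(\mu)$, with $B\le e^{(J+W)d}$.

*Proof.* Choose $\delta\in(0,\frac12)$ so small that

$$
J+W-\delta>(1+\delta)^2\big(I+(1-\delta)^{-6}W\big), \tag{4.2}
$$

and put $n=\lfloor e^{(J+W-\delta)d}\rfloor$. Constants below may depend on all the fixed parameters, but not on $d$ or on the coordinate index $j$.

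It suffices to show that $\mathcal W_d$ lies within distance $(1-\delta)r_d$ of a subspace of dimension at most $n$. Indeed, the ball of radius $D$ in that subspace has a $\delta r_d$-net of cardinality $2^{O(n\log d)}$. Suppose that no such subspace exists for infinitely many $d$, and restrict to these $d$.

**Step 1: An orthonormal system.** Choose $f_1,\dots,f_n\in\mathcal W_d$ successively, each at distance more than $(1-\delta)r_d$ from the span of its predecessors. Apply an orthogonal matrix to $(f_1,\dots,f_n)$ to obtain mutually orthogonal functions $h_1,\dots,h_n$. The Gram determinant is unchanged, so

$$
\prod_i\|h_i\|_2\ge((1-\delta)r_d)^n.
$$

Moreover, $\sum_i\|\nabla h_i\|_2^2\le n$, and the vector $(h_i)_i$ has supremum norm and Lipschitz constant at most $\sqrt nD$.

Put $x_i=\|h_i\|_2/(\|\nabla h_i\|_2^2+\delta)^{1/2}$. Using the inequality of arithmetic and geometric means twice for the first bound, we have

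$$
\frac1n\sum_ix_i\ge\frac{(1-\delta)r_d}{\sqrt{1+\delta}}\ge(1-\delta)^2r_d,\qquad\frac1n\sum_ix_i^2\le\frac{D^2}\delta.
$$

By the Paley–Zygmund inequality, $x_i\ge(1-\delta)^3r_d$ for $m\ge nd^{-C}$ indices, say for $i\le m$. These indices satisfy $\|h_i\|_2\ge\sqrt\delta(1-\delta)^3r_d$. The map $\varphi=m^{-1/2}(h_i/\|h_i\|_2)_{i\le m}$ therefore has the properties

$$
\int\varphi\varphi^*d\mu=\frac{\mathrm{Id}}m,\qquad
\sup|\varphi|+\operatorname{Lip}(\varphi)\le d^C,\qquad
\int|\nabla\varphi|^2d\mu\le(1-\delta)^{-6}r_d^{-2}, \tag{4.3}
$$

where $|\nabla\varphi|$ is the Hilbert–Schmidt norm.

**Step 2: Marginals.** In the variables $z_j=u_j/\sigma_j$, the map $\varphi$ is a unit vector of $\mathbb R^m\otimes L^2(\rho)^{\otimes D}$. Regarding it as a function of $z_j$ alone gives a curve $\varphi_j$ with values in $\mathbb R^m\otimes L^2(\rho)^{\otimes(D-1)}$.

We apply (A4). The marginal of $\varphi\varphi^*$ on $\mathbb R^m$ is $\mathrm{Id}/m$, so its marginal on $L^2(\rho)^{\otimes D}$ has entropy $\log m$. The marginal on the $j$-th copy of $L^2(\rho)$ is complementary to $\Gamma(\varphi_j)$, so it has entropy $S(\varphi_j)$. With $\tau_j=d^{-2\alpha}\sigma_j^{-2}$, subadditivity and (4.3) give

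$$
\log m\le\sum_{j\le D}S(\varphi_j),\qquad
\sum_{j\le D}\tau_j\mathcal E(\varphi_j)\le(1-\delta)^{-6}Wd. \tag{4.4}
$$

The function $w=|\varphi|^2\le d^C$ is a probability density relative to $\rho^{\otimes D}$, with marginal densities $w_j=|\varphi_j|^2$. Relative entropy dominates squared Hellinger distance, and it is superadditive when the reference measure is a product. Hence

$$
\sum_j\Delta(\varphi_j)\le\sum_j\int w_j\log w_j\,d\rho\le\int w\log w\,d\rho^{\otimes D}\le C\log d. \tag{4.5}
$$

**Step 3: Reduction to polynomial dimension.** Approximate $\varphi_j$ by a step function on $l$ equal subintervals of $[-\sqrt l,\sqrt l]$, and by zero elsewhere. By (4.3) and the second moment of $\rho$, the squared $L^2(\rho)$ error is at most $d^C/l$. By (A5), the eigenvalues of $\Gamma(\varphi_j)$ satisfy $c_i\le d^C/i^2$. If $k$ is a sufficiently large fixed power of $d$, then

$$
\sum_{i>k}c_i\le1/D,\qquad\sum_{i>k}c_i\log(1/c_i)\le1/D.
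$$

Let $\phi_j$ be the projection of $\varphi_j$ onto the first $k$ eigenvectors. Using $t\log t\ge t-1$ for $t=\sum_{i\le k}c_i$, we get

$$
S(\phi_j)\ge S(\varphi_j)-2/D,\qquad\mathcal E(\phi_j)\le\mathcal E(\varphi_j),\qquad\Delta(\phi_j)\le2\Delta(\varphi_j)+2/D. \tag{4.6}
$$

**Step 4: Normalization.** Let $A_j=\{z:\big||\phi_j(z)|-1\big|\le\delta\}$. Identifying $\mathbb R^k$ with $\mathbb R^k\times\{0\}$, we have

$$
\Gamma(\phi_j;A_j)\le(1+\delta)^2\Gamma(N\phi_j),\qquad
q_j:=\operatorname{tr}\Gamma(\phi_j;A_j^c)\le(1+1/\delta)^2\Delta(\phi_j).
$$

Apply (A1), (A2) and the inequality $q\log(e/q)\le q\log D+1/D$. This gives

$$
S(\phi_j)\le(1+\delta)^2S(N\phi_j)+q_j\log(kD)+1/D.
$$

Summing over $j$ and using (4.4)–(4.6), we obtain

$$
\log m\le(1+\delta)^2\sum_jS(N\phi_j)+O(\log^2d). \tag{4.7}
$$

**Step 5: Passage to the limit.** Put $T_j=S(N\phi_j)-\tau_j\mathcal E(\phi_j)$. By (4.1), $T_j\le F(c(j/d)^{2\alpha})$. The function $s\mapsto F(cs^{2\alpha})$ is nonincreasing and integrable.

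By (4.5) and (4.6), only $O(\sqrt d\log d)$ indices have $\Delta(\phi_j)>d^{-1/2}$. Their contribution to $\sum_jT_j$ is at most $d\int_0^{o(1)}F(cs^{2\alpha})\,ds=o(d)$.

Set $\widetilde T_j=0$ for these indices and for $j>D$, and set $\widetilde T_j=T_j$ otherwise. For each $s>0$, we have $\tau_{\lceil sd\rceil}\to s^{2\alpha}$. Lemma 4.4 gives

$$
\limsup_d\widetilde T_{\lceil sd\rceil}\le F(s^{2\alpha}),
$$

and $\widetilde T_{\lceil sd\rceil}\le F(cs^{2\alpha})$ for every $d$. The reverse Fatou lemma now yields $\sum_jT_j\le(I+o(1))d$. Together with (4.4), (4.6) and (4.7), this gives

$$
\log m\le(1+\delta)^2\big(I+(1-\delta)^{-6}W+o(1)\big)d.
$$

But $\log m\ge(J+W-\delta)d-O(\log d)$, which contradicts (4.2). ∎

### 4.3. From $L^2$ to $L^p$

For $p>2$, we apply Proposition 4.5 repeatedly to a power of the residual. Taking powers is the usual way to derive moment bounds from a Poincaré inequality [3].

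*Proof of Proposition 4.1.* We may assume that $I<\infty$. Since $\epsilon_p\le\epsilon_2$ for $p\le2$, we may also assume that $p\ge2$. Fix $J>I$ and $W=J/(2\alpha)$.

Setting the coordinates beyond $D$ to zero changes any $\mathcal G\in\mathrm{Lip}_1$ by at most

$$
\Big(2^{p-2}\,\mathbb E\sum_{j>D}u_j^2\Big)^{1/p}=O\big(D^{(1-2\alpha)/p}\big)
$$

in $L^p(\mu)$. Choose $b$ so large that this is $o(r_d)$, and that $2^{p/2}r_d^{1-p/2}\le D$ for large $d$. It remains to cover the convex set $\mathcal L\subset\mathrm{Lip}_1$ of functions of the first $D$ coordinates. For $p=2$, Proposition 4.5 does this, since $\mathcal L\subset\mathcal W_d$.

For $p>2$, let $Y(t)=\operatorname{sgn}(t)|t|^{p/2}$. For all real $s,t$,

$$
|s-t/p|^p\le e^{-1/2}|s|^p+4e\,|Y(s)-Y(t)|^2. \tag{4.8}
$$

If $t/s\in[\frac12,2]$, the first term suffices. Otherwise, $|Y(s)-Y(t)|\ge\frac12\max\{|s|,|t|\}^{p/2}$, and the second term suffices.

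Let $g\in\mathcal L$ and $R\ge11pr_d$, and consider all $f\in\mathcal L$ with $\|f-g\|_p\le R$. Since $|\nabla Y(f-g)|\le p|f-g|^{p/2-1}$, Hölder's inequality and the choice of $b$ give

$$
\frac{Y(f-g)}{pR^{p/2-1}}\in\mathcal W_d.
$$

By Proposition 4.5, these $f$ split into at most $2^B$ groups, with $B\le e^{(J+W)d}$, such that within each group

$$
\|Y(f-g)-Y(f'-g)\|_2\le2pr_dR^{p/2-1}.
$$

In each group, fix one member $f'$ and put $g'=g+(f'-g)/p\in\mathcal L$. By (4.8), every $f$ in the group satisfies

$$
\|f-g'\|_p^p\le\Big(e^{-1/2}+\frac{16e}{121}\Big)R^p\le0.97R^p .
$$

Start from $g=0$ and $R=1$, and iterate. After $O(\log d)$ rounds the radius is below $11pr_d$.

In both cases, $O(e^{(J+W)d}\log d)$ bits give error at most $(C_p+o(1))r_d$. Hence

$$
\overline K_p\le C_p(J+W)^{\alpha+1/2}W^{-1/2}.
$$

Apply (2.1) and let $J\downarrow I$. ∎

## 5. Conclusion

For independent coordinates with a common density and scales $j^{-\alpha}$, a one-dimensional free energy decides whether $B$ bits achieve an error of order $(\log B)^{-(\alpha+1/2)}$ on the Lipschitz class. It also gives the leading constant in $L^2$. Under a bound on the densities, uniform coordinates are asymptotically the cheapest to encode in $L^2$, and this yields the optimal form of the lower bound of [9] in mean square.

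Two questions remain open. For $p\ne2$, we determine the constant only up to factors depending on $p$, and we do not prove that a limit exists. When $K_\alpha(\rho)=\infty$, we determine the rate only for the family in Proposition 2.6.

## References

1. B. Adcock, M. Griebel, G. Maier. The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440.
2. B. Adcock, G. Maier, R. Parhi. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.
3. S. Aida, D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.* 1 (1994).
4. H. Araki, E. H. Lieb. Entropy inequalities. *Comm. Math. Phys.* 18 (1970).
5. F. Bach. Information theory with kernel methods. arXiv:2202.08545.
6. P. Bizeul, B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.
7. G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.* 34 (2005).
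8. P. Degond, C. Ringhofer. Quantum moment hydrodynamics and the entropy principle. *J. Stat. Phys.* 112 (2003).
9. S. Lanthaler. Operator learning of Lipschitz operators: an information-theoretic perspective. arXiv:2406.18794.
10. Y. Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.
11. F. Méhats, O. Pinaud. An inverse problem in quantum statistical physics. arXiv:1002.1453.
12. M. A. Nielsen, I. L. Chuang. *Quantum Computation and Quantum Information.* Cambridge University Press, 2000.
13. B. Schumacher. Quantum coding. *Phys. Rev. A* 51 (1995).
14. C. Schwab, A. Stein, J. Zech. Deep operator network approximation rates for Lipschitz operators. arXiv:2307.09835.
15. R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

## Appendix A. Facts about the von Neumann entropy

Facts (A1)–(A4) are standard; see [12, Chapter 11], and [4] for infinite dimensions. In (A1) and (A2), $\Gamma$ and $\Gamma'$ are positive semidefinite $k\times k$ matrices.

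**(A1)** We have $0\le S(\Gamma)\le(\operatorname{tr}\Gamma)\log k$. Concavity and homogeneity give $S(\Gamma+\Gamma')\ge S(\Gamma)+S(\Gamma')$. In particular, $S$ is monotone in the matrix order.

**(A2)** If $\operatorname{tr}(\Gamma+\Gamma')\le1$ and $q=\operatorname{tr}\Gamma'$, then

$$
S(\Gamma+\Gamma')\le S(\Gamma)+S(\Gamma')+q\log(e/q).
$$

Indeed, with $a=\operatorname{tr}\Gamma$, the upper bound for the entropy of a mixture bounds the excess by $a\log(1+q/a)+q\log((a+q)/q)$.

**(A3)** For unit curves $\Psi,\widetilde\Psi$, we have $S(\Psi\otimes\widetilde\Psi;A)\ge S(\Psi;A)$. This holds because conditional entropy is concave and vanishes on products of rank-one states.

**(A4)** Consider a positive operator of trace one on a finite tensor product of separable Hilbert spaces. Its entropy is at most the sum of the entropies of its marginals, that is, of its partial traces onto the factors. If it has rank one, its marginals on two complementary groups of factors have equal entropy.

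We also use an elementary eigenvalue bound.

**(A5)** Suppose that, for every $l\ge1$, a curve $\phi$ is within squared $L^2(\rho)$ distance $t/l$ of a function with values in a subspace of dimension less than $2l$. Then the eigenvalues of $\Gamma(\phi)$ satisfy $c_i\le16t/i^2$ for $i\ge2$.

Indeed, Ky Fan's principle gives $\sum_{i\ge2l}c_i\le t/l$. Take $l=\max\{1,\lfloor i/4\rfloor\}$ and use that the eigenvalues are nonincreasing.

## Appendix B. Proofs for specific densities

Suppose that a density $\nu$ is monotone on an interval $Q$, and let $z_Q$ be the endpoint towards which it increases. The Cauchy–Schwarz inequality gives

$$
\int_Q|\phi-\phi(z_Q)|^2\,d\nu\le|Q|^2\int_Q|\phi'|^2\,d\nu. \tag{B.1}
$$

*Proof of Proposition 2.5.* Part (b) follows from Lemma 4.2. For (a), let $\Psi$ be a unit curve, and write $\mathcal E=\mathcal E(\Psi)$.

Suppose first that $\rho$ is comparable to a unimodal density, whose mode we translate to $0$. Split $[-R,R]$ into $2l$ equal intervals. On each, approximate $\Psi$ by its value at the endpoint nearest $0$, and use zero outside $[-R,R]$. This involves at most $2l-1$ nonzero vectors. By (B.1) and the second moment of $\rho$, the squared error is at most $C(R^2\mathcal E/l^2+R^{-2})$. Optimizing over $R$ gives $C\sqrt{\mathcal E}/l$.

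Suppose instead that $1/\rho$ is integrable on $U$. Split $U$ into $l$ intervals with equal values of $\int\rho^{-1}dz$. By the Cauchy–Schwarz inequality, the squared oscillation of $\Psi$ on each is at most $C\mathcal E/l$.

In both cases, (A5) gives $c_i\le C(\sqrt{\mathcal E}+\mathcal E)/i^2$ for $i\ge2$. For $\theta\in(\frac12,1)$, Jensen's inequality then gives

$$
S(\Psi)\le\frac1{1-\theta}\log\sum_ic_i^\theta\le C_\theta\log\big(1+C_\theta\mathcal E^{\theta/2}\big).
$$

Consequently, $F(\tau)=O(\log(1/\tau))$ as $\tau\to0$, and $F(\tau)=O(\tau^{-\theta/(2-\theta)})$ as $\tau\to\infty$. Since $2\alpha>1$, we can choose $\theta$ with $2\alpha\theta/(2-\theta)>1$. Thus $I<\infty$. ∎

*Proof of Proposition 2.6.* Write $\rho$ for the common density. For large $d$, put $r=d^{-1/(\beta+1)}$, so that $\rho([-r,r])=1/d$. It suffices to show that

$$
\epsilon_1(2^{d-5})\ge c\,rd^{-\alpha},\qquad\epsilon_2(\lceil e^{Cd}\rceil)\le C\,rd^{-\alpha}.
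$$

For the lower bound, consider the $2^d$ sets $\{u:s_ju_j\ge r\sigma_j\text{ for }j\le d\}$, where $s\in\{\pm1\}^d$. They have equal masses, total mass $(1-1/d)^d\ge\frac14$, and mutual distance at least $2r\sigma_d$. Apply Lemma 3.3.

For the upper bound, let $\tilde\rho$ equal $r^\beta/2$ on $[-r,r]$ and $\rho$ elsewhere. Let $\tilde\mu$ be the product measure that uses $\rho$ for $j\le d$ and $\tilde\rho$ for $j>d$. There is a coupling of $u\sim\mu$ and $\tilde u\sim\tilde\mu$ with

$$
\mathbb E|u-\tilde u|^2\le\frac{4r^2}d\sum_{j>d}\sigma_j^2\le Cr^2d^{-2\alpha}.
$$

Replacing each codeword $h$ by $\mathbb E[h(\tilde u)\mid u]$ turns a codebook for $\tilde\mu$ into one for $\mu$, with additional error at most $Crd^{-\alpha}$. So it suffices to treat $\tilde\mu$.

Let $\nu_j\in\{\rho,\tilde\rho\}$ be the $j$-th density. The form $\int|f'|^2d\nu_j$ on Lipschitz functions is closable, because $1/\nu_j$ is locally integrable on $(-1,1)\setminus\{0\}$. Apply (B.1) on the $2l$ intervals of length $1/l$ that partition $[-1,1]$. It shows that the closure has discrete spectrum $0=\kappa_{j,0}\le\kappa_{j,1}\le\cdots$, with $\kappa_{j,2l}\ge l^2$. For $j>d$, the Cauchy–Schwarz inequality also gives

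$$
\kappa_{j,1}\ge\Big(\int_{-1}^1\tilde\rho^{-1}dz\Big)^{-1}\ge cr^{\beta-1}.
$$

Take each zeroth eigenfunction to be constant, and form the product eigenbasis, indexed by finitely supported sequences $\mathbf k$. Put $\omega_{\mathbf k}=\sum_j\kappa_{j,k_j}/\sigma_j^2$. The coefficients $a_{\mathbf k}$ of any $\mathcal G\in\mathrm{Lip}_1$ satisfy

$$
\sum_{\mathbf k}\omega_{\mathbf k}a_{\mathbf k}^2\le1.
$$

For functions of finitely many coordinates, the sum equals $\|\nabla\mathcal G\|_{L^2(\tilde\mu)}^2$. The general case follows by truncation and Fatou's lemma.

Let $t=d^{-2\alpha}r^{1-\beta}\ge d^{-2\alpha}$. Then

$$
\#\{\mathbf k:\omega_{\mathbf k}\le d/t\}\le e^d\prod_j\sum_{k\ge0}e^{-t\kappa_{j,k}/\sigma_j^2}.
$$

The $j$-th factor is at most $C(d/j)^\alpha$ for $j\le d$, and at most $1+Ce^{-c(j/d)^{2\alpha}}$ for $j>d$. The count is therefore at most $e^{Cd}$. Hence $\mathrm{Lip}_1$ lies within $\sqrt{t/d}=rd^{-\alpha}$ of a subspace of dimension at most $e^{Cd}$. A net of mesh $rd^{-\alpha}$ in the unit ball of this subspace completes the proof. ∎
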